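# On Shape Sensitivity of Stationary Navier–Stokes Flows at All Reynolds Numbers in Generic Three-Dimensional Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shape calculus of Kasumba and Kunisch needs a unique state that changes by $o(|t|^{1/2})$ under a deformation of size $t$. We study what replaces this hypothesis for stationary Navier–Stokes flow with large data in smooth bounded three-dimensional domains. The viscosity, a real-analytic force, and a boundary velocity with zero flux through each boundary component may depend on $k$ parameters. After a generic deformation of an arbitrarily small no-slip part of the wall, the states are finite in number for *every* parameter value, and the set of states is upper Hölder continuous in the shape with exponent $1/(k+1)$. For $k\le 8$ the bifurcation diagram is a stable map in the sense of Mather. When only the viscosity varies, all singularities are therefore folds, and we obtain the leading shape variation of $C^2$ integral costs at every Reynolds number.

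**Key words:** Shape derivative, Navier–Stokes equations, Generic finiteness, Bifurcation, Stable maps.

## 1 Introduction

We consider cost functionals

$$J(u,\Omega)=\int_\Omega j_1(x,u,Du)\,dx, \tag{1}$$

where $\Omega\subset\mathbb R^3$ is a variable domain and the state $u$ solves

$$-\eta\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{2}$$

Kasumba and Kunisch [12], building on [10], differentiate such functionals with respect to the domain without differentiating $u$. They assume that after a deformation of size $t$ the state is unique and has changed by $o(|t|^{1/2})$. Their application to (2) concerns large viscosity or small force. Later Lagrangian methods, such as [19], also start from hypotheses on the perturbed states.

For large data there is no general reason why the states should even be isolated. In a domain of revolution with axisymmetric data, any non-axisymmetric state generates a circle of states. It is therefore natural to ask what holds for most shapes.

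The classical genericity theorems for (2) perturb the data. At a fixed viscosity, the states are finite in number for a generic force, by Foias and Temam [5], and for generic boundary values, by Saut and Temam [18]; see [11] for prevalence. Varying viscosity and generic forces are treated in [6]. The one-dimensional structure found there does not by itself exclude curves of states at exceptional viscosities. Genericity with respect to the domain was studied for elliptic problems in [17] and by Henry [8], and for the Stokes spectrum by Ortega and Zuazua [16] and by Chitour, Kateb and Long [4].

Here a whole $k$-parameter family of data is prescribed, subject to (A1)–(A3) below, and only a piece of no-slip wall is perturbed. The force may be zero. Theorem 2.1 shows that a generic shape has the following properties.

- For every parameter value there are finitely many states.
- For every parameter value, each state on a domain deformed by $t$ lies within $O(|t|^{1/(k+1)})$ of an undeformed state.
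- The states form a $k$-dimensional manifold. If $k\le8$, its projection onto the parameters is a $C^\infty$-stable map.

The last range is exactly the one in which stable maps between $k$-manifolds are dense among proper maps [15]. As one consequence, in a generic domain with $g=0$, *every* polynomial force has finitely many states at *every* viscosity. Degenerate states are not avoided in these statements; the task is to control all of them.

The approach is as follows. We encode several states and their Taylor coefficients as one solution with values in a finite-dimensional algebra, in the manner of Weil's description of jets. A failure of transversality gives one scalar identity on the wall between the shear of this solution and that of an adjoint solution. At a generic shape, the shape derivative of such an identity has finite rank and can be tested with short waves. This device is Henry's [8], and [4] uses a related one for the Stokes system.

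The new ingredient is the use of inertia. Two orders below the Stokes term, it shifts the phase of the wall shear, an effect known for wavy walls since Benjamin [2]. We show that it acts on identities as a quadratic derivation. Iteration turns the one bilinear identity into polynomial identities of all high degrees, and these separate the states and their Taylor coefficients.

The proof uses two tangential directions and does not cover planar flow. Also, a shape that is optimal among all smooth shapes need not be generic. Optimality conditions are obtained only within finite-dimensional design families.

Section 2 contains the framework and the main theorem. Section 3 applies it to varying viscosity, cost functionals and design families. The symbol computation is in the Appendix.

## 2 Shape sensitivity

Let $\Omega\subset\mathbb R^3$ be bounded, open and connected, with $C^\infty$ boundary. Let $B$ be an open ball with $\Gamma:=B\cap\partial\Omega\ne\emptyset$. The ball may be small, or it may contain $\bar\Omega$. The deformation fields form the separable Fréchet space

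$$\mathscr H=\{h\in C^\infty(\mathbb R^3,\mathbb R^3): h=0\text{ outside }B\},$$

and we set $\mathscr U=\{\theta\in\mathscr H:\|D\theta\|_\infty<\frac12\}$. The data depend on a parameter $\mu$ in an open set $\mathscr P\subset\mathbb R^k$, $k\ge0$.

(A1) The viscosity $\eta_\mu>0$, the force $f_\mu$ on $\mathbb R^3$, the velocity $g_\mu$ on $\partial\Omega$ and a design field $\vartheta_\mu\in\mathscr U$ are $C^\infty$ jointly in $\mu$ and $x$.

(A2) $g_\mu$ vanishes on $\Gamma$ and has zero flux through each component of $\partial\Omega$.

(A3) For each $\mu$, $\operatorname{curl}f_\mu$ either vanishes identically or has no zero of infinite order.

Real-analytic forces satisfy (A3). For $\theta\in\mathscr U$ the map $T=\mathrm{id}+\theta+\vartheta_\mu$ is a diffeomorphism of $\mathbb R^3$. We pose (2) on $\Omega_T=T(\Omega)$, with data $\eta_\mu$, $f_\mu$ and $g_\mu\circ T^{-1}$, and write $\Gamma_T=T(\Gamma)$.

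### 2.1 Notation

Let $H^2_\#$ consist of the functions in $H^2(\Omega)$ with mean zero, and let

$$X=(H^3\cap H^1_0)(\Omega)^3\times H^2_\#,\qquad Y=H^1(\Omega)^3\times H^2_\#.$$

With a smooth extension $\tilde g_\mu$ of $g_\mu$, put $U=(u\circ T-\tilde g_\mu,\,p\circ T)\in X$ and

$$E(\theta,\mu,U)=\det DT\;\big(-\eta\Delta u+(u\cdot\nabla)u+\nabla p-f,\ -\operatorname{div}u\big)\circ T\in Y.$$

The map $E$ is smooth, and it is a polynomial of degree two in $U$. The linearization $L=E_U$ is Fredholm of index zero. The set of states is $S(\theta,\mu)=\{U:E(\theta,\mu,U)=0\}$. We often name a state, or an element of $\ker L$, by its velocity on $\Omega_T$.

By (A2), the Leray–Hopf argument gives existence and an $H^1$ bound, and all weak solutions are smooth [20, Ch. II]. The bound is locally uniform in $(\theta,\mu)$. Indeed, a Hopf extension keeps its smallness property when it is carried to a nearby domain by the Piola transform and corrected by a small solenoidal field. By elliptic regularity, the projection $\{E=0\}\to\mathscr U\times\mathscr P$ is thus proper.

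**Definition 2.1.** *The order $\rho(U)$ of a state is the least integer $d\ge1$ such that, for some $C$,*

$$\|\tilde U-U\|_X^d\le C\|E(\theta,\mu,\tilde U)\|_Y\quad\text{for all }\tilde U\text{ near }U. \tag{3}$$

*If there is no such integer, $\rho(U)=\infty$.*

A state of finite order is isolated. Order one means that the state is nondegenerate, that is, $L$ is invertible.

**Definition 2.2.** *A subset of $\mathscr H$ is negligible if it is covered by countably many closed sets, each of which meets every line parallel to some fixed vector in a Lebesgue null set.*

Negligible sets are meagre, and they are shy in the sense of [9].

By an *algebra* we mean a product $\mathbb A=\mathbb A_1\times\dots\times\mathbb A_N$ of finite-dimensional commutative local real algebras with residue field $\mathbb R$. The unit of $\mathbb A_j$ is $1_j$, and $\mathfrak m$ denotes the maximal ideal of a local ring. The dual $\mathbb A^*$ is an $\mathbb A$-module, with pairing $\langle\cdot,\cdot\rangle$.

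An *$\mathbb A$-state* is a smooth solution $\mathbf u$ of (2) on $\Omega_T$ whose components take values in $\mathbb A$, the data being multiplied by the unit. Its residues $u_1,\dots,u_N$ are ordinary states. A *null adjoint* of $\mathbf u$ is a smooth solution, with components in $\mathbb A^*$, of

$$-\eta\Delta\boldsymbol\lambda+(\nabla\mathbf u)\boldsymbol\lambda-(\mathbf u\cdot\nabla)\boldsymbol\lambda+\nabla q=0,\quad\operatorname{div}\boldsymbol\lambda=0,\quad\boldsymbol\lambda|_{\partial\Omega_T}=0, \tag{4}$$

where $\nabla\mathbf u=(D\mathbf u)^T$. For $\mathbb A=\mathbb R$ we speak of a real null adjoint. By the Fredholm alternative, integration against $(\boldsymbol\lambda,q)\circ T$ identifies null adjoints with the functionals on $Y\otimes\mathbb A$ that annihilate the range of $E_U$ at $\mathbf u$. We denote this functional by $\boldsymbol\lambda(\cdot)$, and call $(\mathbf u,\boldsymbol\lambda)$ a *pair*.

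Let $n$ be the outer unit normal and $\nu=-n$. Fix a coordinate patch $\Gamma_0\Subset\Gamma$. On $\Sigma=T(\Gamma_0)$ let $e_1,e_2$ be the Gram–Schmidt frame of the transported coordinate fields. The *shear* $\partial_\nu w$ of a solenoidal field vanishing on $\Gamma_T$ is tangential, and we identify it with its two frame components. For a pair we write

$$a=(\alpha_1,\alpha_2)=\partial_\nu\mathbf u,\qquad b=(\beta_1,\beta_2)=\partial_\nu\boldsymbol\lambda,\qquad\langle b,a\rangle=\langle\beta_1,\alpha_1\rangle+\langle\beta_2,\alpha_2\rangle.$$

In a basis of $\mathbb A$ and its dual basis, a pair is a finite list of real fields $w^i$, with shears $A^i\in\mathbb R^2$.

For $h\in\mathscr H$ and $V=h\circ T^{-1}$, every pair satisfies

$$\boldsymbol\lambda(E_\theta h)=-\eta\int_{\Gamma_T}\langle b,a\rangle\,V\cdot n\,ds. \tag{5}$$

To see this, extend the velocity and pressure smoothly and keep them fixed while the domain moves. The transported residual then has derivative zero. Hence $-E_\theta h$ is the linearized differential expression applied to $(D\mathbf u\,V,\nabla p\cdot V)$. Green's formula and (4) leave the boundary term $(\eta\partial_n\boldsymbol\lambda-qn)\cdot D\mathbf u\,V$. On $\Gamma_T$ the vector $D\mathbf u\,V=(V\cdot n)\partial_n\mathbf u$ is tangential, and elsewhere on the boundary $V=0$.

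### 2.2 Properties of typical shapes

Let $F(\theta,y,W)=0$ be the transported equation for states, $\mathbb A$-states or pairs. Here $y$ is a finite-dimensional parameter containing $\mu$. Each of these is a list of Stokes systems with quadratic lower-order coupling.

At a solution $W_0$ let $m=\dim\ker F_W$. Choose a bounded linear map $\ell$ into $\mathbb R^m$ that is injective on this kernel. Choose a linear map $\iota$ from $\mathbb R^m$ onto a complement of the range, spanned by smooth functions. Then

$$(W,c)\mapsto\big(F(\theta,y,W)-\iota c,\ \ell(W-W_0)\big) \tag{6}$$

is a local diffeomorphism. This gives the Lyapunov–Schmidt reduction

$$F(\theta,y,W(\theta,y,z))=\iota\phi(\theta,y,z),\qquad\ell(W(\theta,y,z)-W_0)=z. \tag{7}$$

The nearby solutions correspond to the zeros of $\phi$.

Here the implicit function theorem is applied with $\theta$ in a Banach space of finitely differentiable fields. For smooth $\theta$, elliptic regularity shows that $W$ is smooth and that the derivative of (6) is invertible in all higher Sobolev spaces. Thus $W$ depends smoothly on its arguments in each of these spaces. Moreover, $\phi$ is analytic in $z$. By separability, countably many reductions cover all solutions.

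**Lemma 2.1.** *Take the reduction centered at a state, and keep $(\theta,\mu)$ at the center. Let $\mathbb A$ be local, and let $\mathbf z$ have entries in $\mathfrak m$ and satisfy $\phi(\mathbf z)=0$, in the sense of Taylor expansion. Then $W(\mathbf z)$ is an $\mathbb A$-state. The map $\boldsymbol\lambda\mapsto\gamma=\boldsymbol\lambda\circ\iota$ is an $\mathbb A$-linear isomorphism from its null adjoints onto the dual of $\mathbb A^m/\phi_z(\mathbf z)\mathbb A^m$, and*

$$\boldsymbol\lambda(E_\mu)=\gamma(\phi_\mu),\qquad\boldsymbol\lambda(E_\theta h)=\gamma(\phi_\theta h).$$

*Proof.* The first claim follows from (7). Let $\mathbf L$ be the linearization at $W(\mathbf z)$. The derivative of (6) is invertible over $\mathbb A$, since it is invertible modulo $\mathfrak m$. Thus each element of $Y\otimes\mathbb A$ is uniquely of the form $\mathbf LZ+\iota c$ with $\ell Z=0$. Since $\mathbf LW_z=\iota\phi_z$ and $\ell W_z=I$, this element lies in the range of $\mathbf L$ exactly when $c\in\phi_z\mathbb A^m$. So $\iota$ identifies the two cokernels. The last identities follow by differentiating (7). □

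At the center, $\phi_z=0$ and $W_z$ maps $\mathbb R^m$ isomorphically onto $\ker L$.

**Lemma 2.2.** *Let $G$ be a smooth map from an open subset of $\mathscr H\times\mathbb R^d$ to $\mathbb R^l$. For $\theta$ outside a negligible set,*

$$G(\theta,y)=0\quad\Longrightarrow\quad\operatorname{ran}G_\theta(\theta,y)\subset\operatorname{ran}G_y(\theta,y).$$

*In particular, $DG$ has rank at most $d$ at these zeros.*

*Proof.* Put $\Phi(\theta,y,c)=c\cdot G(\theta,y)$. If the inclusion fails, there are $c$ and $h$ with $\Phi=0$, $\Phi_{(y,c)}=0$ and $\Phi_\theta h\ne0$. Cover the open set $\{\Phi_\theta\ne0\}$ by countably many products of a closed subset of $\mathscr H$ and a compact set, on each of which $\Phi_\theta h\neq0$ for one fixed $h$.

In such a product, the set $\{\Phi=0,\ \Phi_{(y,c)}=0\}$ has a closed projection to $\mathscr H$. On a line $\theta_0+th$, this projection consists of critical values of $t$ on the hypersurface $\{\Phi=0,\ \Phi_t\ne0\}$. It is null by Sard's theorem. □

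We need two results of Mather. For a smooth map $\pi$ from a $k$-manifold to $\mathscr P$ and a point $s$, let $\mathcal O_s$ be the ring of smooth germs at $s$. Let $I_s$ be the ideal generated by the components of $\pi-\pi(s)$, and put

$$\mathcal Q_s=\mathcal O_s^k/(D\pi\,\mathcal O_s^k+I_s\mathcal O_s^k).$$

The map $\pi$ is *stable* if all maps near it in the Whitney $C^\infty$ topology arise from it by diffeomorphisms of source and target.

(M1) A proper map $\pi$ is stable if, for every finite subset of every fibre, the constant vectors $\mathbb R^k$ map onto the direct sum of the corresponding $\mathcal Q_s$ [14, Thm. 4.1].

(M2) Let $1\le k\le8$. For $r\ge k$ large enough, the space $\mathcal J^r$ of $r$-jets of germs $(\mathbb R^k,0)\to(\mathbb R^k,0)$ is the union of finitely many contact orbits and a contact-invariant algebraic set $\Pi$ of codimension greater than $k$ [14, 15].

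Fix such an $r$. By passing to successive singular loci, we write $\Pi$ as a finite union of invariant submanifolds. The tangent space to the orbit of the jet of $\pi$ at $s$ consists of the jets of $D\pi\,\mathfrak m\mathcal O_s^k+I_s\mathcal O_s^k$. The orbit determines the algebra $\mathcal O_s/(I_s+\mathfrak m^{r+1})$ up to isomorphism.

Let $\mathfrak L$ be the countable list of finite products of the following algebras:

- $\mathbb R[t]/(t^l)$ for $l\ge1$;
- $\mathbb R[z_1,z_2,z_3]/\mathfrak m^2$;
- if $1\le k\le8$, the algebras of the finitely many orbits in (M2).

The solutions at which $E_{(\mu,U)}$ is onto are covered by countably many parametrizations $(\theta,s)\mapsto(\theta,\pi(\theta,s),U(\theta,s))$, $s\in\mathbb R^k$, obtained by solving $\phi=0$. For $1\le k\le 8$, let $\Psi(\theta,s)\in\mathcal J^r$ be the jet of $\pi(\theta,s+\cdot)-\pi(\theta,s)$.

Finally, a *wall quantity* of a pair is a real polynomial in the components of the shears $A^i$ and in finitely many Cartesian derivatives of the $w^i$, evaluated at $T(x)$ for $x\in\Gamma_0$.

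**Lemma 2.3.** *All $\theta\in\mathscr U$ outside a negligible set have the following properties, for all $\mu$.*

*(T1) If a pair over $\mathbb A\in\mathfrak L$ satisfies $\boldsymbol\lambda(E_\mu)=0$, then $\langle b,a\rangle=0$ on $\Sigma$.*

*(T2) Suppose that a wall quantity of a pair, over any algebra, vanishes on an open set. Then for all $h$ in a subspace of $\mathscr H$ of finite codimension, the equation $F_\theta h+F_W\dot W=0$ has a smooth solution along which the first variation of the quantity vanishes on that set.*

*(T3) Let $1\le k\le8$. If the range of $D\Psi(\theta,s)$ and the tangent space to the orbit of $\Psi(\theta,s)$ span $\mathcal J^r$, then $\Psi(\theta,s)\notin\Pi$.*

We call such $\theta$ *typical*.

*Proof.* We apply Lemma 2.2 countably many times.

For (T1), take the reduced maps $\phi$ of the $\mathbb A$-state equations, $\mathbb A\in\mathfrak L$. By (7), $\boldsymbol\lambda\circ\iota$ annihilates $\phi_z$ and $\phi_\mu$. It therefore annihilates $\phi_\theta$. Thus $\boldsymbol\lambda(E_\theta h)=0$ for all $h$, and (5) applies.

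For (T2), use a basis of $\mathbb A$ that contains the unit. Regard the structure constants of $\mathbb A$ and the coefficients of the polynomial as additional free parameters. Consider

$$G=\big(\phi,\ \text{the values of the quantity at }x_1,\dots,x_l\big),$$

where the $x_i$ belong to a fixed countable dense subset of $\Gamma_0$. There are countably many such maps. If all $x_i$ lie in the given open set, then $G=0$, and the rank of $G_\theta$ is bounded by the number of finite-dimensional variables. This bound does not depend on $l$. Hence the intersection of the kernels of these $G_\theta$ has finite codimension. For $h$ in it, take $\dot W=W_\theta h$ and use continuity in $x$.

For (T3), cover the invariant submanifolds forming $\Pi$ by countably many local defining submersions $\varrho$, and take $G=\varrho\circ\Psi$. At a zero of $G$, the hypothesis of (T3) would make $DG$ onto a space of dimension greater than $k$. Lemma 2.2 excludes this. □

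### 2.3 The wall shear

Throughout this subsection $\theta$ is typical and $\mu$ is arbitrary. To $\psi\in C_c^\infty(\Sigma)$ we associate, linearly, a field $h=V\circ T\in\mathscr H$ with $V=\psi\nu$ on $\partial\Omega_T$.

**Lemma 2.4.** *For a pair and any smooth solution of $F_\theta h+F_W\dot W=0$, the first variations of the shears are*

$$\dot A^i=\Lambda(\psi A^i)+\psi\,\Xi^i+\Theta^i\psi, \tag{8}$$

*modulo a fixed finite-dimensional space of smooth functions. The terms have the following properties.*

- *$\Lambda$ is a symmetric classical pseudodifferential operator of order one, with principal symbol $\sigma(\xi)=|\xi|I+\xi\xi^T/|\xi|$.*
- *$\Xi^i=(D^2w^i[\nu,\nu])_{\rm tan}+CA^i$, where $C$ is a smooth matrix independent of $i$.*
- *The $\Theta^i$ are classical of order $-1$, with principal symbols that are odd in $\xi$. At $\xi=e_1$ these symbols are*

$$\frac{\mathrm i}{2\eta}(\alpha_1^2,\,0)\ \text{ for }a,\qquad\frac{\mathrm i}{2\eta}(-\alpha_1\beta_1,\,0)\ \text{ for }b. \tag{9}$$

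*Proof.* Let $\dot w$ be the material variation and $w'=\dot w-Dw\,V$. The fields $w'$ solve the homogeneous linearized system, with boundary values $-\psi A^i$. Differentiating $A^i_l=e_l\cdot Dw^i\nu$ at the moving point gives

$$\dot A^i_l=e_l\cdot\partial_\nu(w^i)'+\psi\,e_l\cdot D^2w^i[\nu,\nu]+e_l\cdot Dw^i\dot\nu+\dot e_l\cdot\partial_\nu w^i.$$

The third term vanishes because $\dot\nu$ is tangential. For tangential $\tau$ we have $DV\tau=(\partial_\tau\psi)\nu+\psi\,\partial_\tau\nu$. Hence the tangential part of $\dot e_l$ is $\psi$ times a smooth vector, and the last term gives $\psi CA^i$. The first term is computed in Lemma A.1. □

Let $\delta$ be the derivation on real polynomials in $(a,b)$ defined by

$$\delta\alpha_1=\alpha_1^2,\qquad\delta\beta_1=-\alpha_1\beta_1,\qquad\delta\alpha_2=0,\qquad\delta\beta_2=0.$$

The next lemma produces new identities from a given one.

**Lemma 2.5.** *Let $A=(A^i)$ be the shears of a pair, and let $P$ be a real polynomial with $P(A)=0$ on an open set $\omega\subset\Sigma$. Put $Q^i=\frac{\partial P}{\partial A^i}(A)$. Then, on $\omega$:*

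*(a) $P((MA^i)_i)=0$ for every real $2\times2$ matrix $M$.*

*(b) $\sum_iQ^i\otimes\partial_\tau A^i$ is antisymmetric for every tangent vector $\tau$. Here $\partial_\tau$ acts on frame components.*

*(c) $(\delta P)(A)=0$.*

*Proof.* By (T2) and (8), the operator $\mathcal D:C_c^\infty(\omega)\to C^\infty(\omega)$,

$$\mathcal D\psi=\sum_iQ^i\cdot\big(\Lambda(\psi A^i)+\psi\,\Xi^i+\Theta^i\psi\big),$$

has finite rank. All homogeneous terms of its symbol therefore vanish. Indeed, suppose that $d(x,\xi)$ is a nonzero leading term, of order $l$. For suitable $\xi$ and $\psi$, the functions

$$\kappa^{-l}\mathcal D(e^{\mathrm i\kappa x\cdot\xi}\psi)=e^{\mathrm i\kappa x\cdot\xi}d(x,\xi)\psi+o(1),\qquad\kappa\to\infty,$$

tend to zero weakly but not strongly, locally in $L^2$. This is impossible in a finite-dimensional space. So $\mathcal D$ is smoothing, and so is its transpose $\mathcal D^t$ with respect to surface measure.

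*Order one.* We obtain $\sum_iQ^i\cdot\sigma(\xi)A^i=0$. The matrices $\sigma(\xi)$ span the symmetric matrices. Thus the polynomials vanishing along $A|_\omega$ are preserved by $\delta_M=\sum_iMA^i\cdot\partial/\partial A^i$ for symmetric $M$. Taking commutators, we get the same for all $M$. By analyticity, $P((e^{M}A^i)_i)=0$. Since the exponentials contain an open set of matrices, (a) follows. In particular,

$$R(x,x')=\sum_iQ^i(x)\otimes A^i(x')$$

vanishes for $x=x'$.

*Order zero.* Consider $\mathcal D-\mathcal D^t$, in which the multiplication operators cancel. Since $\Lambda$ is symmetric, the terms containing it have the kernel

$$\Lambda(x,x'):\tilde R(x,x'),\qquad\tilde R(x,x')=R(x,x')-R(x',x)^T.$$

If $\sigma_\Lambda$ is the full symbol of $\Lambda$, their symbol is

$$\sum_\gamma\frac{(-\mathrm i)^{|\gamma|}}{\gamma!}\,\partial_\xi^\gamma\sigma_\Lambda(x,\xi):\partial_{x'}^\gamma\tilde R(x,x')\big|_{x'=x}. \tag{10}$$

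At a given point choose coordinates with $\partial_l=e_l$, and put $Z_l=\sum_iQ^i\otimes\partial_lA^i$. Since $R$ vanishes on the diagonal, the first derivatives of $\tilde R$ in $x'$ are $S_l=Z_l+Z_l^T$. Also $\operatorname{tr}Z_l=\partial_l(P(A))=0$, so that

$$S_l=\begin{pmatrix}s_l&t_l\\t_l&-s_l\end{pmatrix}.$$

The vanishing of the term of order zero in (10) reads

$$0=|\xi|^3\sum_l\partial_{\xi_l}\frac{\xi\cdot S_l\xi}{|\xi|}=(s_1+2t_2)\xi_1^3-3s_2\xi_1^2\xi_2+3s_1\xi_1\xi_2^2+(2t_1-s_2)\xi_2^3.$$

Hence $S_1=S_2=0$, which is (b).

*Order minus one.* Now $\tilde R$ vanishes to second order on the diagonal. The identity $\tilde R(x',x)^T=-\tilde R(x,x')$ shows that its quadratic Taylor coefficients are antisymmetric matrices. Since $\sigma$ is symmetric, (10) has no term of order $-1$.

What remains at this order comes from $\sum_iQ^i\cdot\Theta^i$. Its principal symbol is odd, so it appears doubled in $\mathcal D-\mathcal D^t$ and must vanish. At $\xi=e_1$, (9) gives (c). □

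Zero shear does not prescribe the pressure on the wall. The next lemma therefore needs typicality in addition to unique continuation.

**Lemma 2.6.** *(a) Each of the following has nonzero shear on a dense open subset of $\Sigma$: the difference of two distinct states, a nonzero element of $\ker L$, a nonzero real null adjoint, and a state with nonzero velocity.*

*(b) Two independent elements of $\ker L$ have independent shears on a dense open subset of $\Sigma$. The same holds for two independent real null adjoints of one state.*

*Proof.* All these fields are linear combinations of the components of a pair over $\mathbb R$, $\mathbb R^2$ or $\mathbb R[z_1,z_2]/\mathfrak m^2$.

(a) In the first three cases the field solves a system

$$-\eta\Delta w+(c\cdot\nabla)w+C_0w+\nabla\varpi=0,\qquad\operatorname{div}w=0, \tag{11}$$

with smooth coefficients. Suppose that its shear vanishes on a connected open set $\omega$. By (T2) and (8), multiplication by $(D^2w[\nu,\nu])_{\rm tan}$ plus an operator of order $-1$ has finite rank on $\omega$. So $(D^2w[\nu,\nu])_{\rm tan}=0$ there, and (11) shows that $\varpi$ is constant on $\omega$.

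Subtract this constant, extend the coefficients smoothly, and extend $(w,\varpi)$ by zero across a piece of $\omega$. The result is a weak solution of (11), hence a smooth one. For $\zeta=\operatorname{curl}w$ we have

$$\Delta w=-\operatorname{curl}\zeta,\qquad\eta\Delta\zeta=(c\cdot\nabla)\zeta+O(|w|+|Dw|).$$

Thus $Z=(w,\zeta)$ satisfies $|\Delta Z|\le C(|Z|+|DZ|)$ on a connected domain and vanishes on an open subset. Unique continuation [1] gives $w=0$, a contradiction.

Now let a state $u$ have zero shear on $\omega$. Suppose that its derivatives of order at most $l$ vanish on $\omega$, as is true for $l=1$. For $|\gamma|=l$ and $\psi\in C_c^\infty(\omega)$, the variation of $\partial^\gamma u$ at the moving wall is

$$\partial^\gamma u'+\psi\,\partial_\nu\partial^\gamma u.$$

Here $u'$ has zero boundary values, so it lies in the finite-dimensional space $\ker L$. By (T2), multiplication by $\partial_\nu\partial^\gamma u$ has finite rank, and this function vanishes on $\omega$.

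By induction, $u$ vanishes to infinite order on $\omega$, and so does $\operatorname{curl}f$. By (A3), $f$ is a gradient. Then $u$ solves (11) with $c=u$, and the preceding argument gives $u=0$.

(b) Suppose that the shears $c_1,c_2$ of two such fields $w_1,w_2$ are dependent on an open set. By (a), on a smaller connected open set we have $c_1\ne0$ and $c_2=\gamma c_1$ with $\gamma$ smooth. Apply Lemma 2.5(b) to $P=\det(c_1,c_2)$. It shows that

$$c_1^\perp\otimes\partial_\tau c_2-c_2^\perp\otimes\partial_\tau c_1=(\partial_\tau\gamma)\,c_1^\perp\otimes c_1$$

is antisymmetric. So $\gamma$ is constant, and $w_2-\gamma w_1$ contradicts (a). □

**Proposition 2.1.** *Let a pair over any algebra satisfy $\langle b,a\rangle=0$ on $\Sigma$. Let $x\in\Sigma$ be a point at which the shears of the residues $u_1,\dots,u_N$ are nonzero and pairwise distinct. Let $\mathbb A_x$ be the unital subalgebra generated by $\alpha_1(x)$ and $\alpha_2(x)$. Then $\mathbb A_x$ contains every $1_j$, and both components of $b(x)$ annihilate $\mathbb A_x$.*

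*Proof.* Lemma 2.5(a) gives $\langle\beta_1+\beta_2,\alpha_1+\alpha_2\rangle=0$. Hence

$$P=\langle\beta_2,\alpha_1\rangle+\langle\beta_1,\alpha_2\rangle$$

vanishes on $\Sigma$. We compute

$$\delta P=\langle\beta_2,\alpha_1^2\rangle-\langle\beta_1,\alpha_1\alpha_2\rangle,\qquad\delta^2P=2\langle\beta_2,\alpha_1^3\rangle,\qquad\delta\langle\beta_2,\alpha_1^l\rangle=l\langle\beta_2,\alpha_1^{l+1}\rangle.$$

By Lemma 2.5(c), $\langle\beta_2,\alpha_1^l\rangle=0$ for all $l\ge3$. By Lemma 2.5(a),

$$\langle b\cdot\zeta,(a\cdot\xi)^l\rangle=0\qquad\text{for all }\zeta,\xi\in\mathbb R^2,\ l\ge3.$$

So $b$ annihilates every monomial of degree at least three in $\alpha_1,\alpha_2$.

Choose $\xi$ such that the residues of $e=a(x)\cdot\xi$ are nonzero and distinct. Then $e$ is invertible, and $e^{-1}$ and all $1_j$ are polynomials in $e$. Therefore $\mathbb A_x=e^3\mathbb A_x$ is spanned by the monomials just considered. □

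**Remark 2.1.** In the plane only $\alpha_1$ and $\beta_1$ are present, and $\delta\langle\beta_1,\alpha_1\rangle=0$. The iteration does not start.

### 2.4 The main result

**Theorem 2.1.** *Let (A1)–(A3) hold. For all $\theta\in\mathscr U$ outside a negligible set, which may depend on the family of data, the following statements are true.*

*(i) For every $\mu\in\mathscr P$ the set $S(\theta,\mu)$ is finite, and*

$$\sum_{U\in S(\theta,\mu)}(\rho(U)-1)\le k. \tag{12}$$

*(ii) For every $\mu\in\mathscr P$ and $h\in\mathscr H$ there are $C,\tau_0>0$ such that*

$$\operatorname{dist}_X\big(U^t,S(\theta,\mu)\big)\le C|t|^{1/(k+1)}\quad\text{for all }|t|<\tau_0,\ U^t\in S(\theta+th,\mu).$$

*(iii) $E_{(\mu,U)}$ is onto at every point of $\mathscr M_\theta=\{(\mu,U):E(\theta,\mu,U)=0\}$. Hence $\mathscr M_\theta$ is a smooth $k$-manifold.*

*(iv) If $1\le k\le8$, the projection $\pi:\mathscr M_\theta\to\mathscr P$ is a proper stable map.*

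*Proof.* Let $\theta$ be typical and fix $\mu$. If $u=0$ is a state, then $g=0$ and $f$ is a gradient on $\Omega_T$. The energy identity shows that there is no other state, and $L$ is the Stokes operator. All conditions to be checked over such a $\mu$ then hold. We may thus assume that all states have nonzero velocity. By Lemma 2.6, for finitely many distinct states the points $x$ allowed in Proposition 2.1 form a dense open set.

*Step 1: proof of (iii).* If $E_{(\mu,U)}$ is not onto, a nonzero real null adjoint annihilates $E_\mu$. By (T1) and Proposition 2.1 its shear vanishes on $\Sigma$. This contradicts Lemma 2.6.

*Step 2: proof of (i) and (ii).* Let $U$ be a state and $d$ an integer with $1\le d<\rho(U)$. Take the reduction centered at $U$. Since (6) has a Lipschitz inverse, for $z=\ell(\tilde U-U)$ we have

$$\|\tilde U-W(z)\|_X+|\phi(z)|\le C\|E(\theta,\mu,\tilde U)\|_Y.$$

As (3) fails, no inequality $|z|^d\le C|\phi(z)|$ holds near zero. So the origin lies in the closure of the semianalytic set

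$$\{(z,\varepsilon):|\phi(z)|^2<\varepsilon^2|z|^{2d}\}.$$

The curve selection lemma [13] gives an analytic arc issuing from the origin into this set. Its component $z(t)$ has some finite order $r_0\ge1$, and $\phi(z(t))=O(t^{r_0d+1})$. Consequently

$$\phi_z(z(t))\,\frac{z'(t)}{t^{r_0-1}}=O(t^l),\qquad l=r_0(d-1)+1.$$

Over $\mathbb R[t]/(t^l)$, the square matrix $\phi_z(z(t))$ thus annihilates a vector that has an invertible entry. Its Smith normal form therefore has a zero on the diagonal, and its cokernel has a free summand.

Lemma 2.1 now gives a pair over $\mathbb R[t]/(t^l)$ with

$$\mathbf u=u+t^{r_0}v+\dots,\qquad0\ne v\in\ker L,\qquad t^{l-1}\boldsymbol\lambda\ne0.$$

By (4), $\lambda^0=\langle\boldsymbol\lambda,t^{l-1}\rangle$ is a nonzero real null adjoint of $u$.

Carry this out for distinct states $U_1,\dots,U_N$ and integers $1\le d_j<\rho(U_j)$. Denote the resulting objects by $r_j,l_j,\mathbb A_j,v_j,\boldsymbol\lambda_j,\lambda_j^0$, and work over $\mathbb A=\prod\mathbb A_j\in\mathfrak L$. Consider the null adjoints

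$$\boldsymbol\lambda=(q_1\boldsymbol\lambda_1,\dots,q_N\boldsymbol\lambda_N),\qquad q_j\in\operatorname{span}\{t^{ir_j}:0\le i<d_j\}.$$

Suppose that $\sum d_j>k$. Then some choice with not all $q_j$ zero satisfies the $k$ equations $\boldsymbol\lambda(E_\mu)=0$. By (T1), Proposition 2.1 applies.

By Lemma 2.6 we can choose an allowed point $x$ at which all $v_j$ and $\lambda^0_j$ have nonzero shear. A suitable component of $1_j(a(x)-\partial_\nu u_j(x))$ is an element $\epsilon_j\in\mathbb A_x\cap\mathbb A_j$ of the form $ct^{r_j}+\dots$ with $c\ne0$. Take $j$ with $q_j\neq0$, of order $ir_j$, say. Then

$$q_j\,\epsilon_j^{\,d_j-1-i}=c'\,t^{l_j-1},\qquad c'\ne0,$$

where $\epsilon_j^0$ means $1_j$. It follows that

$$\big\langle b(x),\epsilon_j^{\,d_j-1-i}\big\rangle=c'\,\partial_\nu\lambda_j^0(x)\ne0,$$

contrary to Proposition 2.1. Hence $\sum d_j\le k$.

This proves that all orders are finite and that (12) holds. The states are then isolated, and compactness gives (i). For (ii), properness places $U^t$ near one of the finitely many states when $t$ is small. Since $\|E(\theta,\mu,U^t)\|_Y\le C|t|$, the estimate follows from (3) with $d=k+1$.

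From now on let $1\le k\le8$.

*Step 3: every state has $m=\dim\ker L\le2$.* Suppose that $m\ge3$. Apply Lemma 2.1 with $\mathbb A=\mathbb R[z_1,z_2,z_3]/\mathfrak m^2$ and $\mathbf z=(z_1,z_2,z_3,0,\dots,0)$. Then $\mathbf u=u+\sum z_iv_i$ with independent $v_i\in\ker L$. The matrix $\phi_z(\mathbf z)$ has entries in $\mathfrak m$, so its real rank on $\mathbb A^m$ is at most $m$. The null adjoints therefore form a space of dimension at least $3m>k$, and a nonzero one annihilates $E_\mu$.

Put $\lambda_0=\langle\boldsymbol\lambda,1\rangle$ and $\lambda_i=\langle\boldsymbol\lambda,z_i\rangle$. The fields $\lambda_1,\lambda_2,\lambda_3$ are real null adjoints. By (T1), Proposition 2.1 and continuity,

$$\partial_\nu\lambda_0=0,\qquad\sum_{i=1}^3\partial_\nu\lambda_i\otimes\partial_\nu v_i=0\quad\text{on }\Sigma.$$

The shears of $v_1$ and $v_2$ are independent on a dense set. So the shears of $\lambda_1,\lambda_2,\lambda_3$ are everywhere parallel. By Lemma 2.6(b), $\lambda_i=\gamma_i\lambda$ for constants $\gamma_i$ and one real null adjoint $\lambda$. Then

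$$\partial_\nu\lambda\otimes\partial_\nu\sum\gamma_iv_i=0,$$

and Lemma 2.6(a) gives $\lambda_1=\lambda_2=\lambda_3=0$. Now $\lambda_0$ is a real null adjoint with zero shear, so it vanishes too. This is a contradiction.

*Step 4: the shape unfolds all states simultaneously.* Let $U_1,\dots,U_N$ be all the states over $\mu$, with reduced maps $\phi_j$ in $m_j\le2$ variables. Put

$$\mathbb A_j=\mathbb R[[z]]/\big((\phi_j)+\mathfrak m^{r+1}\big),\qquad\mathcal C_j=\mathbb A_j^{m_j}/\phi_{j,z}\mathbb A_j^{m_j},\qquad\mathbb A=\prod\mathbb A_j.$$

Lemma 2.1 provides an $\mathbb A$-state. We claim that every null adjoint of it with $\langle b,a\rangle=0$ on $\Sigma$ is zero.

By Lemma 2.6, for $x$ in a dense open set the shears of a basis of each kernel are independent. At such allowed points, the components of $1_j(a(x)-\partial_\nu u_j(x))$ span $\mathfrak m/\mathfrak m^2$ in $\mathbb A_j$. Thus $\mathbb A_x=\mathbb A$, and Proposition 2.1 gives $b=0$ on $\Sigma$.

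If $\boldsymbol\lambda$ were nonzero on $\mathbb A_j$, take the highest power of its maximal ideal that $\boldsymbol\lambda$ does not annihilate. For a suitable $c$ in that power, $\langle\boldsymbol\lambda,c\rangle$ is a nonzero real null adjoint with zero shear. Lemma 2.6 excludes this, and the claim follows.

By duality, using Lemma 2.1 and (5), we conclude that

$$h\mapsto(\phi_{j,\theta}h)_j\ \text{ maps }\mathscr H\text{ onto }\bigoplus\mathcal C_j. \tag{13}$$

In the same way, (T1) gives

$$\dot\mu\mapsto(\phi_{j,\mu}\dot\mu)_j\ \text{ maps }\mathbb R^k\text{ onto }\bigoplus\mathcal C_j,\quad\text{provided }\mathbb A\in\mathfrak L. \tag{14}$$

*Step 5: proof of (iv).* Near $s_j=(\mu,U_j)$, the manifold $\mathscr M_\theta$ is the regular zero set of $\phi_j$. Let $\mathcal O=\mathcal O_{s_j}$ and $I=I_{s_j}$. Then $\mathcal O/(I+\mathfrak m^{r+1})=\mathbb A_j$.

The tangent fields of $\mathscr M_\theta$ are the solutions $(\zeta,\dot z)$ of $\phi_{j,\mu}\zeta+\phi_{j,z}\dot z=0$. Hence $\zeta\mapsto\phi_{j,\mu}\zeta$ induces isomorphisms

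$$\mathcal O^k/D\pi\,\mathcal O^k\cong\mathcal O^{m_j}/\phi_{j,z}\mathcal O^{m_j},\qquad\mathcal Q_{s_j}/\mathfrak m^{r+1}\mathcal Q_{s_j}\cong\mathcal C_j. \tag{15}$$

Take one of the parametrizations used in (T3). Differentiating $\phi_j=0$ shows that $\pi_\theta h$ corresponds to $-\phi_{j,\theta}h$ under (15). By (13), every $\zeta\in\mathfrak m\mathcal O^k$ can therefore be written as

$$\zeta\equiv\pi_\theta h+D\pi\,\dot s+D\pi\,\chi\quad\bmod(I+\mathfrak m^{r+1})\mathcal O^k,$$

with $\dot s\in\mathbb R^k$ and $\chi\in\mathfrak m\mathcal O^k$. The first two terms together have the jet $D\Psi(h,\dot s)$. The remaining terms are tangent to the contact orbit. By (T3), the jet of $\pi$ at $s_j$ lies outside $\Pi$. Thus $\mathbb A\in\mathfrak L$, and (14) applies.

In particular $\dim\mathcal C_j\le k\le r$. The chain $\mathfrak m^i\mathcal Q_{s_j}$ therefore becomes stationary at some $i\le r$, and Nakayama's lemma gives $\mathfrak m^{r+1}\mathcal Q_{s_j}=0$. By (14) and (15), the constant vectors map onto $\bigoplus\mathcal Q_{s_j}$. Since $\pi$ is proper, (M1) proves (iv). □

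## 3 Examples

We apply Theorem 2.1 to functionals (1) with $j_1\in C^2$. These include three-dimensional versions of the costs in [12], with integrands

$$\tfrac12|\operatorname{curl}u|^2,\qquad\tfrac12|Au-u_d|^2,\qquad g_3\big(-\tfrac12\operatorname{tr}((Du)^2)\big).$$

Here $A$ is a constant matrix, $u_d\in C^2$, and $g_3(s)=\max(s,0)^3/(1+s^2)$. For planar solenoidal fields the argument of $g_3$ equals $\det\nabla u$.

The adjoint equation for $J$ is

$$-\eta\Delta\lambda+(\nabla u)\lambda-(u\cdot\nabla)\lambda+\nabla q=\partial_uj_1-\operatorname{div}\partial_{Du}j_1,\quad\operatorname{div}\lambda=0,\quad\lambda|_{\partial\Omega_T}=0. \tag{16}$$

It is solvable in $H^2$ exactly when $J_U$ vanishes on $\ker L$. For a solution, put

$$G_\lambda=\eta\,\partial_nu\cdot\partial_n\lambda+j_1-(\partial_{Du}j_1\,n)\cdot\partial_nu.$$

The transported Lagrangian $\mathcal L=J-\lambda(E)$ is $C^2$ and satisfies

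$$\mathcal L_U=0,\qquad\mathcal L_\theta h=\int_{\Gamma_T}G_\lambda\,V\cdot n\,ds. \tag{17}$$

This follows as (5) did. With the physical fields kept fixed, $\mathcal L$ has derivative $\int_{\Gamma_T}j_1V\cdot n$. One subtracts the variation in the direction $(Du\,V,\nabla p\cdot V)$, which Green's formula and (16) reduce to the other two boundary terms.

### 3.1 The viscosity as parameter

Fix $f$ and $g$ as in (A1)–(A3), and take $\vartheta=0$ and $\mu=\eta\in(0,\infty)$.

**Theorem 3.1.** *For $\theta$ outside a negligible set, there are finitely many states at every viscosity. All are nondegenerate, except at a set of viscosities with no accumulation point in $(0,\infty)$.*

*At each exceptional viscosity exactly one state is degenerate, and it is a fold. Its kernel and its real null adjoints are lines $\mathbb Rv$ and $\mathbb R\lambda_0$, and*

$$\lambda_0(E_\eta)\ne0,\qquad\kappa:=\int_{\Omega_T}(v\cdot\nabla)v\cdot\lambda_0\,dx\ne0,\qquad\partial_nu\cdot\partial_n\lambda_0\not\equiv0\ \text{ on }\Gamma_T.$$

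*Proof.* Let $\theta$ be typical. By (12), each viscosity has at most one degenerate state, and its order is two. By Theorem 2.1(iii), its kernel is a line and $\lambda_0(E_\eta)\ne0$.

Normalize the reduction by $W_z=v$ and $\lambda_0\circ\iota=1$. Then $\phi(z)=\kappa z^2+O(z^3)$, and order two forces $\kappa\ne0$. Such points are isolated critical points of the proper map $\pi$, so their viscosities do not accumulate. The last assertion follows from Proposition 2.1 with $\mathbb A=\mathbb R$ and Lemma 2.6. □

### 3.2 The shape variation of the cost

**Theorem 3.2.** *Let $\theta$ be as in Theorem 3.1, let $\eta>0$ be arbitrary, and let $U\in S(\theta,\eta)$. For $h=V\circ T\in\mathscr H$, consider states $U^t\in S(\theta+th,\eta)$ near $U$, and denote their costs by $J^t$.*

*(a) If (16) is solvable, it has a solution $\lambda$, independent of $h$, such that*

$$J^t=J^0+t\int_{\Gamma_T}G_\lambda\,V\cdot n\,ds+o(t) \tag{18}$$

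*along all such states. If $U$ is nondegenerate, (16) has a unique solution. At a fold, it is solvable exactly when $J_Uv=0$, and $\lambda$ is the unique solution with*

$$2\int_{\Omega_T}(v\cdot\nabla)v\cdot\lambda\,dx=J_{UU}[v,v]. \tag{19}$$

*(b) Let $U$ be a fold, and suppose that $\gamma:=\eta\int_{\Gamma_T}\partial_nu\cdot\partial_n\lambda_0\,V\cdot n\,ds\ne0$, as holds for all $h$ outside a hyperplane. For small $t$ there is no state near $U$ if $t\gamma/\kappa<0$. If $t\gamma/\kappa>0$ there are exactly two, and*

$$U^t_\pm=U\pm\sqrt{t\gamma/\kappa}\;v+O(t),\qquad J^t_\pm=J^0\pm\sqrt{t\gamma/\kappa}\;J_Uv+O(t).$$

*Proof.* (a) Since $\rho(U)\le2$, we have $\|U^t-U\|_X^2=O(|t|)$. The cost equals $\mathcal L$ on states. Taylor's formula and (17) give

$$J^t-J^0=t\,\mathcal L_\theta h+\tfrac12\mathcal L_{UU}[U^t-U,U^t-U]+o(t).$$

In the nondegenerate case $U^t-U=O(t)$, and (18) follows. At a fold, (7) gives $U^t-U=zv+O(t)$ with $z^2=O(|t|)$. Condition (19) says that $\mathcal L_{UU}[v,v]=0$, which again yields (18). The solutions of (16) form a line parallel to $\lambda_0$, and since $\kappa\ne0$, exactly one satisfies (19).

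(b) By (5), the reduced equation is

$$\kappa z^2-\gamma t+O(|z|^3+|tz|+t^2)=0.$$

Its solutions form the curve $t=\kappa z^2/\gamma+O(z^3)$, which gives the assertions. □

**Remark 3.1.** For these shapes, a state has a local continuation of size $o(|t|^{1/2})$ in every direction exactly when it is nondegenerate. At every other state the exponent $1/2$ is attained. The adjoint formula of [12] survives at such a state, along the branches that exist, exactly when the adjoint equation is solvable.

### 3.3 Polynomial forces and design families

**Corollary 3.1.** *Let $g=0$. For $\theta$ outside a negligible set, problem (2) on $(\mathrm{id}+\theta)(\Omega)$ has finitely many states for every $\eta>0$ and every polynomial force $f$.*

*Proof.* For each degree, take $\eta$ and the coefficients of $f$ as parameters in Theorem 2.1. A countable union of negligible sets is negligible. □

**Corollary 3.2.** *Let (A1)–(A3) hold, with only the design field $\vartheta_\mu$ depending on $\mu$. For $\theta$ outside a negligible set, every design has finitely many states. At every local minimizer $(\mu,U)$ of $J$ on $\mathscr M_\theta$, degenerate or not, (16) has a solution with*

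$$\int_{\Gamma_T}G_\lambda\,\big(\partial_{\mu_i}\vartheta_\mu\circ T^{-1}\big)\cdot n\,ds=0,\qquad i=1,\dots,k.$$

*Proof.* Finiteness is Theorem 2.1(i). By Theorem 2.1(iii), the Lagrange multiplier rule applies, and (17) gives its stated form. □

In particular, the shapes with infinitely many states have infinite codimension in the following sense: any finite-dimensional family of shapes misses them entirely after a suitable arbitrarily small translation in $\mathscr H$.

## A Appendix

We use the following standard facts from Boutet de Monvel's calculus [3, 7].

- The solution operators of an elliptic boundary problem belong to the calculus. If the problem is not invertible, this holds for a generalized inverse.
- Multiplication by a function that vanishes on the boundary lowers the order of a Poisson operator by one.
- For classical Poisson operators $K_1,K_2$, the product $K_1^*K_2$ is a classical pseudodifferential operator on the boundary. Its principal symbol is the corresponding integral over the normal half-line.

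The Stokes Dirichlet problem is elliptic in the sense of Douglis and Nirenberg, and lower-order coupling does not affect this.

**Lemma A.1.** *Let $w'$ solve the homogeneous linearization of the system for a pair, with boundary values $-\psi A^i$, where $\psi\in C_c^\infty(\Sigma)$. Modulo a fixed finite-dimensional space of smooth functions,*

$$\big(\partial_\nu(w^i)'\big)_{\rm tan}=\Lambda(\psi A^i)+\Theta^i\psi\quad\text{on }\Sigma,$$

*with $\Lambda$ and $\Theta^i$ as described in Lemma 2.4.*

*Proof.* For tangential boundary data $\chi$, let $K\chi$ be the velocity solving the homogeneous Stokes system. Let $\mathcal G$ be the Stokes solution operator for a force, with viscosity $\eta$ and zero boundary values. Put $\Lambda\chi=-(\partial_\nu K\chi)_{\rm tan}$. Green's formula gives

$$\int_{\partial\Omega_T}\Lambda\chi\cdot\tilde\chi\,ds=\int_{\Omega_T}DK\chi:DK\tilde\chi\,dx,\qquad\partial_\nu\mathcal G=\eta^{-1}K^*.$$

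In particular, $\Lambda$ is symmetric.

Let $\mathcal B$ be the linearization of the quadratic terms in (2) and (4). Then $w'=-K(\psi A)-\mathcal G\mathcal Bw'$, and hence

$$(\partial_\nu w')_{\rm tan}=\Lambda(\psi A)+\eta^{-1}K^*\mathcal BK(\psi A)+\partial_\nu(\mathcal G\mathcal B)^2w'. \tag{20}$$

Up to an element of the finite-dimensional kernel, $w'$ is the image of $\psi$ under a Poisson operator of the same order as $K$. The first-order coefficients of $\mathcal B$ vanish on $\Gamma_T$. So $\mathcal B$ does not raise the order of a Poisson operator there, while $\mathcal G$ lowers it by two. The rest of the boundary contributes only smoothing terms. The last two terms of (20) thus have orders $-1$ and $-3$ in $\psi$, and their sum defines $\Theta\psi$.

We compute the principal symbols in the half-space $x_3>0$. Take $\xi=\kappa e_1$ with $\kappa>0$, put $s=\kappa x_3$, and omit the factor $e^{\mathrm i\kappa x_1}$. The decaying Stokes solution is

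$$k_\xi\chi=\big((1-s)\chi_1,\ \chi_2,\ -\mathrm is\chi_1\big)e^{-s}.$$

Its normal derivative gives $\sigma(\xi)=\operatorname{diag}(2\kappa,\kappa)$, as claimed.

At principal order, the coefficients of $\mathcal B$ are $\mathbf u=x_3a$ and $\boldsymbol\lambda=x_3b$. The operator acts on $v=k_\xi a$ and $l=k_\xi b$. Put $\mathbf r=s^2e^{-s}(-\mathrm i,0,1)$. The state component is

$$(\mathbf u\cdot\nabla)v+(v\cdot\nabla)\mathbf u=\mathrm is\,\alpha_1(v-e^{-s}a)=\alpha_1^2\,\mathbf r.$$

In the adjoint component, the transport terms are

$$-(\mathbf u\cdot\nabla)l-(v\cdot\nabla)\boldsymbol\lambda=-\mathrm is\,\alpha_1(l-e^{-s}b)=-\alpha_1\beta_1\,\mathbf r.$$

Since $a\cdot l=v\cdot b$, the other two terms form a gradient:

$$(\nabla\mathbf u)l+(\nabla v)\boldsymbol\lambda=(a\cdot l)e_3+x_3\nabla(v\cdot b)=\nabla(x_3\,v\cdot b).$$

The operator $K^*$ annihilates gradients, because $K\chi$ is solenoidal and tangential on the boundary. Finally,

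$$\int_0^\infty\mathbf r\cdot k_{-\xi}\chi\,dx_3=\frac{\mathrm i\chi_1}{\kappa}\int_0^\infty s^2(2s-1)e^{-2s}\,ds=\frac{\mathrm i\chi_1}{2\kappa}.$$

By rotation invariance, the principal symbols of $\Theta$ for $a$ and for $b$ are, respectively,

$$\frac{\mathrm i\,(a\cdot\xi)^2}{2\eta|\xi|^4}\,\xi\qquad\text{and}\qquad-\frac{\mathrm i\,(a\cdot\xi)(b\cdot\xi)}{2\eta|\xi|^4}\,\xi.$$

They are odd in $\xi$ and agree with (9) at $\xi=e_1$. □
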